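# Distributed Bayesian Data Fusion with Data-Dependent Trust: Uniform Consistency under Causal Balance on General Parameter Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— When mobile sensors steer by their estimates, the communication graph and the fusion weights depend on the data. This paper analyzes Weighted Exponential Product (WEP) fusion in that closed loop, on a general parameter space, for two or more conditionally independent, correctly specified sensors in a finite workspace. For *causally balanced* weights, all local estimates converge almost surely if the priors have Kullback–Leibler support and the information spread through the network grows linearly. If the priors have an atom at the truth, it suffices that information keeps spreading and that the recurrent locations identify the parameter. Two converses are proved. Within a jointly connected family of weight matrices with positive diagonals and nonzero entries bounded below, every periodically connected data-dependent switching rule is consistent if and only if the matrices share a stationary vector. For static sensors and any deterministic weight sequence, necessary and sufficient conditions are given for weak and for Hellinger consistency over all models with Kullback–Leibler support.**

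***Index Terms*— Bayesian Consistency, Distributed Data Fusion, Adaptive Sensing, Fractional Posteriors**

## I. Introduction

A robot team that searches for a source or maps a field chooses its next locations from its current estimates. The locations determine which robots can communicate, and each robot may also revise its trust in a neighbor after reading that neighbor's reports. The network is therefore a function of the measurements it fuses. Moreover, the unknown quantity is usually a continuous position or an entire field.

Li, Zhou and Zhang [1, Theorem V.2] give cooperative conditions under which WEP fusion is uniformly consistent. They assume a finite parameter space, periodic connectivity, prior mass at the truth, and linearly independent likelihoods. Their argument treats the weights as deterministic.

For finitely many hypotheses and static sensors, exponential rates are known [2], [3], and the weights may decay with time [4], [5]. Smooth nonlinear pooling rules of bounded curvature are treated in [4], and time-varying ones on a fixed graph in [6]. Aperiodic connectivity is allowed in [7], for arithmetic pooling over networks independent of the observations. Adaptive measurements are studied in [8], [9]. For infinite parameter spaces, [10] covers countable and compact sets on a fixed doubly stochastic network. Wu and Uribe [11] prove consistency in probability for Euclidean parameters on a fixed undirected graph, and also study alternation between complete and empty graphs. Almost sure convergence is obtained in [12] for a fixed graph, bounded log-likelihoods and diminishing step sizes.

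In this paper, we let both the motion and the network depend on the data, on a general parameter space. Theorem V.3 gives a time-uniform error bound and new cooperative consistency conditions for causally balanced weights. It needs no period, no entropy condition and no bound on the likelihoods, and for $N\ge2$ sensors it contains the theorem of [1] (Remark 1). Theorem V.4 shows that balance is necessary for unrestricted periodically connected switching within a family of matrices with weights bounded below. Without balance, every sensor can become certain of a false parameter. Theorem V.5 determines exactly which deterministic networks of static sensors are consistent for all models with Kullback–Leibler support. To our knowledge these results are new.

Several ingredients come from earlier work. Likelihood powers below one remove entropy conditions [15]–[17], and one of our counterexamples adapts that of [14]. The arithmetic mean of the posterior odds is used as a supermartingale in [8], and fractional moments of their geometric mean are used in [9]. Causal balance is a predictable, pathwise version of the class $\mathcal P^*$ of [18]. Our main new step is a restart argument that couples the two means when the future weights depend on past noise.

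## II. Background on Bayesian Data Fusion

Consider $N$ sensors that estimate $\theta^*\in\Theta$ in a finite workspace $\mathcal X$. Here $\Theta$ is a measurable space with measurable singletons and a $\sigma$-finite measure $\mu$. Sensor $i$ has a deterministic prior density $\pi_0^i$. We use the same symbol for a density and its measure, and set $0^0=1$.

### A. Measurement Model

Sensor $j$ has a jointly measurable likelihood $p^j(z|\theta,x)$, which is a density with respect to a $\sigma$-finite measure $dz$. The measurements are adapted to a filtration $(\mathcal F_k)$. A sequence is *predictable* if its $k$th term is $\mathcal F_{k-1}$-measurable.

**Assumption II.1.** *The locations $x_k^j$ are predictable. Given $\mathcal F_{k-1}$, the measurements $z_k^1,\dots,z_k^N$ are independent with densities $p^j(\cdot|\theta^*,x_k^j)$.*

We call the sensors *static* if $|\mathcal X|=1$, so that each position is absorbed into $p^j$. Define

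$$\ell_k^j(\theta)=\frac{p^j(z_k^j|\theta,x_k^j)}{p^j(z_k^j|\theta^*,x_k^j)},\qquad h^j(\theta,x)=\int\Big(\sqrt{p^j(z|\theta,x)}-\sqrt{p^j(z|\theta^*,x)}\Big)^2dz,$$

$$H_k(\theta)=\sum_{t=1}^k\sum_{j=1}^Nh^j(\theta,x_t^j),\qquad K(\theta)=\max_{j,x}D_{\rm KL}\big(p^j(\cdot|\theta^*,x)\,\|\,p^j(\cdot|\theta,x)\big).$$

Let $d\nu=(\min_j\pi_0^j)\,d\mu$, and assume throughout that $\nu(K<\infty)>0$. In the spirit of [16], we measure the cost of the priors by

$$r(k)=-\log\int e^{-kK}d\nu .$$

The priors have *KL support* if $\nu(K<\epsilon)>0$ for every $\epsilon>0$. An atom at $\theta^*$ implies KL support and gives $r(k)\le-\log\nu(\{\theta^*\})$.

### B. Centralized Bayesian Data Fusion

A fusion center multiplies its prior by all the likelihoods. For static sensors, KL support makes the resulting posterior weakly consistent [13]. It does not ensure consistency in Hellinger distance [14].

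### C. Distributed Bayesian Data Fusion

Given predictable row-stochastic matrices $P_k$, the WEP update of [1] is

$$\pi_k^i(\theta)\propto p^i(z_k^i|\theta,x_k^i)\prod_j[\pi_{k-1}^j(\theta)]^{P_k[i,j]}.\tag{1}$$

Set $R_0^i=\pi_0^i$ and $R_k^i=\ell_k^i\prod_j(R_{k-1}^j)^{P_k[i,j]}$. Then $\pi_k^i=R_k^i/Z_k^i$, where $Z_k^i=\int R_k^i\,d\mu$. With $\Phi_{k,t}=P_k\cdots P_{t+1}$ and $\Phi_{k,k}=I$,

$$R_k^i=\prod_j(\pi_0^j)^{\Phi_{k,0}[i,j]}\prod_{t=1}^k\prod_j(\ell_t^j)^{\Phi_{k,t}[i,j]}.\tag{2}$$

We have $\mathbb EZ_k^i\le N^k$, and $\ell_t^j(\theta)>0$ with probability one (w.p.1) whenever $K(\theta)<\infty$. Hence $0<Z_k^i<\infty$ w.p.1, and (1) is well defined.

## III. Problem Formulation

*Dynamic Trust Network:* The graph $G_k$ contains the link $(i,j)$, $i\ne j$, exactly when $P_k[i,j]>0$. A nonnegative matrix is *$\eta$-regular* if its diagonal is positive and its nonzero entries are at least $\eta>0$.

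**Definition III.1.** *The network is **periodically connected** with period $T$ if, on every sample path, any $T$ consecutive graphs have a strongly connected union.*

*Uniform Consistency:* Fix a pseudometric $d$ on $\Theta$ with $d(\cdot,\theta^*)$ measurable.

**Definition III.2.** *The estimators are **uniformly consistent** if $\pi_k^i(d(\theta,\theta^*)>\epsilon)\to0$ w.p.1 for every sensor $i$ and every $\epsilon>0$.*

For finite $\Theta$ and the discrete metric, this is the definition in [1].

**Problem 1.** *Find conditions for uniform consistency when the network depends on the measurements, and determine which requirements on the network are unavoidable.*

## IV. Causally Balanced Distributed Bayesian Data Fusion

Throughout this section $N\ge2$.

### A. Algebraic Graph Theory

**Definition IV.1.** *The weights are **causally balanced** with constant $\beta>0$ if there are probability row vectors $w_k$, with $w_0$ deterministic and $(w_k)_{k\ge1}$ predictable, such that*

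$$w_kP_k=w_{k-1}\quad(k\ge1),\qquad \min_iw_k^i\ge\beta\quad(k\ge0).$$

*The **mixing horizon** $m(k)$ is the largest $s\in\{0,\dots,k\}$ such that every entry of $\Phi_{k,t}$ is at least $\beta$ for all $1\le t\le s$.*

Thus $H_{m(k)}$ counts information that has reached every sensor by time $k$. Causal balance by itself imposes no connectivity. The next lemma is standard in consensus theory (cf. [19]).

**Lemma IV.1.** *Consider a sequence of $\eta$-regular matrices.*

*(a) Suppose it is periodically connected with period $T$, and put $B=(N-1)T$. If the matrices are all row-stochastic, or all column-stochastic, every backward product of at least $B$ consecutive matrices has entries at least $\eta^B$.*

*(b) Suppose the matrices are symmetric and stochastic, and $(s,k]$ contains $N-1$ disjoint intervals with connected union graphs. Then $\Phi_{k,t}$ has entries at least $\eta^{N-1}$ for all $t\le s$.*

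*Proof.* Follow the support of one column of the product as factors are added. It never shrinks. Unless it is full, it grows during each interval with a strongly connected union.

In (a), a product of $B$ factors is therefore positive, with entries at least $\eta^B$. This bound survives multiplication by row-stochastic matrices on the left or column-stochastic matrices on the right.

In (b), if the support does not grow at some step, symmetry shows that no link crosses its boundary. The smallest positive entry then cannot decrease. At each of the at most $N-1$ other steps, it is multiplied by at least $\eta$. □

### B. Causally Balanced Fusion Weights

For directed graphs we use push-sum weights, which were applied to distributed learning in [20]. Let $o_k^j$ be the number of other sensors that hear $j$ at time $k$, assumed known to $j$. Put $C_k[i,j]=1/(1+o_k^j)$ if $i=j$ or $i$ hears $j$, and $C_k[i,j]=0$ otherwise. Each sensor stores one additional scalar and runs (1) with

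$$y_0=\mathbf 1,\qquad y_k=C_ky_{k-1},\qquad P_k[i,j]=C_k[i,j]\,y_{k-1}^j/y_k^i.\tag{3}$$

**Lemma IV.2.** *The following weights are causally balanced.*

*(A) Deterministic, $\eta$-regular, periodically connected weights. Here $m(k)\ge k-B$.*

*(B) Predictable, symmetric, $\eta$-regular weights. Here $m(k)\to\infty$ on every path where the links used infinitely often form a connected graph. Moreover, $\liminf m(k)/k>0$ on every path satisfying*

$$\text{for some }\lambda>1,\quad \textstyle\bigcup_{k<t\le\lambda k}G_t\ \text{ is connected for all large }k.\tag{4}$$

*(C) The weights (3) on predictable, periodically connected directed graphs. Here $m(k)\ge k-B$.*

*Proof.* (A) By a diagonal argument, there is a subsequence of $k$ along which the first row of $\Phi_{k,t}$ converges for every $t$. Call the limit $w_t$. The identity $\Phi_{k,t}P_t=\Phi_{k,t-1}$ and Lemma IV.1(a) give the claim with $\beta=\eta^B$.

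(B) Take $w_k=\mathbf 1^T/N$ and $\beta=\min(1/N,\eta^{N-1})$, and apply Lemma IV.1(b). In (4) we may take $\lambda$ to be an integer. Then $m(k)\ge\lfloor k/\lambda^{N-1}\rfloor$ for large $k$.

(C) The matrices $C_k$ are column-stochastic and $1/N$-regular. The vectors $w_k=y_k^T/N$ are predictable probability vectors with $w_kP_k=w_{k-1}$. Their entries are at least $N^{-B}$, by Lemma IV.1(a) for $k\ge B$ and by the diagonal bound for $k<B$. For $k-t\ge B$,

$$\Phi_{k,t}[i,j]=(C_k\cdots C_{t+1})[i,j]\,w_t^j/w_k^i\ge N^{-2B}.$$

Take $\beta=N^{-2B}$. □

## V. Convergence Analysis

We begin with two estimates. Write $\psi(a)=\min(a,1-a)$.

**Lemma V.1.** *For $\mathcal F_{t-1}$-measurable $a\in[0,1]$,*

$$\mathbb E[(\ell_t^j)^a\mid\mathcal F_{t-1}]\le\exp\big(-\psi(a)h^j(\theta,x_t^j)\big).$$

*Proof.* Conditionally, $\mathbb E\ell\le1$ and $\mathbb E\sqrt\ell=1-h/2$. The weighted AM–GM inequality gives $\ell^a\le2a\sqrt\ell+1-2a$ for $a\le1/2$, and $\ell^a\le(2-2a)\sqrt\ell+(2a-1)\ell$ for $a\ge1/2$. In both cases the expectation is at most $1-\psi(a)h$. □

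**Lemma V.2.** *(a) For predictable $a_t^j\ge0$ with $\sum_ja_t^j\le1$,*

$$\mathbb E\log\int\prod_{t\le k}\prod_j(\ell_t^j)^{a_t^j}d\nu\ge-r(k).$$

*(b) Under KL support, $\liminf_kk^{-1}\log Z_k^i\ge0$ w.p.1, whatever the weights.*

*Proof.* (a) Put $\Lambda=\sum_{t\le k,j}a_t^j\log\ell_t^j$, and define the probability measure $d\rho=e^{r(k)-kK}d\nu$. Jensen's inequality gives

$$\log\int e^\Lambda d\nu\ge-r(k)+\int(\Lambda+kK)\,d\rho.$$

Since $\mathbb E|\log\ell_t^j|\le K+2$ and $\int K\,d\rho<\infty$, Fubini's theorem applies. Predictability gives $\mathbb E\Lambda\ge-kK$, which proves (a).

(b) Fix $\epsilon>0$, and let $\rho$ now be $\nu$ conditioned on $\{K<\epsilon\}$. By (2), the bound $\ell^a\ge\min(1,\ell)$, and Jensen's inequality,

$$\log Z_k^i\ge\log\nu(K<\epsilon)-\sum_{t\le k}\sum_j\int(\log\ell_t^j)^-d\rho.$$

Each summand is a fixed nonnegative function of $(j,x_t^j,z_t^j)$. Its conditional mean is at most $\epsilon+\sqrt\epsilon$, because Pinsker's inequality gives $\mathbb E(\log\ell)^-\le K+\mathbb E(\ell-1)^+\le K+\sqrt K$.

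By optional skipping, the readings of sensor $j$ at its successive visits to $x$ form an initial segment of an i.i.d. sequence. The strong law, applied to each pair $(j,x)$, yields

$$\liminf_k k^{-1}\log Z_k^i\ge-N|\mathcal X|(\epsilon+\sqrt\epsilon).$$

Let $\epsilon\downarrow0$ along a sequence. □

We can now state the main result.

**Theorem V.3 (Closed-Loop Cooperative Consistency Conditions).** *Let $N\ge2$, let Assumption II.1 hold, and let the weights be causally balanced with constant $\beta$. Define*

$$U_k^i=\log\int\exp\big(\tfrac12\beta^2H_{m(k)}(\theta)\big)\,\pi_k^i(d\theta)\ge0.$$

*For every $k\ge1$ and every stopping time $\sigma\le k$,*

$$\mathbb E\sum_iU_\sigma^i\le\beta^{-1}\big(r(k)+\log(2/\beta^2)\big).\tag{5}$$

*Moreover, outside a null set the following hold for every sensor $i$.*

*(a) Suppose the priors have KL support. If*

$$\liminf_{k\to\infty}\frac1k\inf_{d(\theta,\theta^*)>\epsilon}H_{m(k)}(\theta)>0,$$

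*then $\pi_k^i(d(\theta,\theta^*)>\epsilon)\to0$ exponentially fast.*

*(b) Suppose $\nu(\{\theta^*\})>0$. If $m(k)\to\infty$, and every $\theta\ne\theta^*$ has $h^j(\theta,x)>0$ for some sensor $j$ and some location $x$ that $j$ visits infinitely often, then $\pi_k^i(\{\theta^*\})\to1$.*

*Proof.* The exponents $\Phi_{k,t}$ in (2) can depend on the measurements at time $t$, so Lemma V.1 cannot be applied to (2) directly. We proceed in three steps.

*(Step 1: two supermartingales.)* Fix $\theta$ and set

$$M_k=\sum_iw_k^iR_k^i,\qquad\Gamma_k=\prod_i(R_k^i)^{w_k^i}\le M_k.$$

Predictability, AM–GM and balance give

$$\mathbb E[M_k\mid\mathcal F_{k-1}]\le\sum_{i,j}w_k^iP_k[i,j]R_{k-1}^j=M_{k-1}.\tag{6}$$

Balance also gives $\Gamma_k=\Gamma_{k-1}\prod_i(\ell_k^i)^{w_k^i}$. Since $N\ge2$, we have $\psi(w_k^i)\ge\beta$. By conditional independence and Lemma V.1, $\Gamma_ke^{\beta H_k}$ is a nonnegative supermartingale.

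*(Step 2: restart.)* Let $\sigma$ be a bounded stopping time. Fix $u>0$ and put $\tau=\inf\{t:H_t(\theta)\ge u\}$. For $n\ge\tau$, let $\tilde R_n^i$ obey the recursion of $R_n^i$, with the same realized weights and measurements, but starting from $\tilde R_\tau^i=1$. Set $\tilde M_n=\sum_iw_n^i\tilde R_n^i$. The calculation (6) and optional stopping show that

$$\mathbb E[\tilde M_\sigma\mid\mathcal F_\tau]\le1\quad\text{on }\{\tau\le\sigma\}.$$

On the event $\{H_{m(\sigma)}\ge u\}$ we have $1\le\tau\le m(\sigma)\le\sigma$, so every entry of $\Phi_{\sigma,\tau}$ is at least $\beta$. Hence

$$R_\sigma^i=\tilde R_\sigma^i\prod_j(R_\tau^j)^{\Phi_{\sigma,\tau}[i,j]}\le\tilde R_\sigma^i\big(\min_jR_\tau^j\big)^\beta\big(\max_jR_\tau^j\big)^{1-\beta}\le\beta^{-1}\tilde R_\sigma^i\,\Gamma_\tau^\beta M_\tau^{1-\beta}.$$

Average over $i$ with weights $w_\sigma^i$, and use $H_\tau\ge u$ and AM–GM. On the same event,

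$$M_\sigma\le\beta^{-1}e^{-\beta^2u}\,\tilde M_\sigma\big(\beta\,\Gamma_\tau e^{\beta H_\tau}+(1-\beta)M_\tau\big).$$

Integrate the right side over the larger event $\{\tau\le\sigma\}\in\mathcal F_\tau$. Conditioning on $\mathcal F_\tau$, and then stopping both supermartingales of Step 1, gives

$$\mathbb E[M_\sigma;\,H_{m(\sigma)}\ge u]\le\beta^{-1}e^{-\beta^2u}M_0.$$

With $c=\beta^2/2$, it follows that

$$\mathbb E[M_\sigma e^{cH_{m(\sigma)}}]\le M_0+\beta^{-1}M_0\int_0^\infty ce^{-cu}du\le2M_0/\beta.$$

Therefore the adapted process $Y_k=\int M_ke^{cH_{m(k)}}d\mu$ satisfies $\mathbb EY_\sigma\le2/\beta$ for every bounded stopping time. Stopping at the first crossing of a level shows that $\sup_kY_k<\infty$ w.p.1. Since $R_k^i\le M_k/\beta$,

$$U_k^i\le\log(Y_k/\beta)-\log Z_k^i.\tag{7}$$

*(Step 3: normalization.)* Hölder's inequality gives

$$\prod_i(Z_\sigma^i)^{w_\sigma^i}\ge\int\Gamma_\sigma\,d\mu\ge\int\prod_{t\le\sigma}\prod_j(\ell_t^j)^{w_t^j}d\nu.$$

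Average (7) at time $\sigma$ with weights $w_\sigma^i\ge\beta$ and take expectations. Jensen's inequality and Lemma V.2(a), with $a_t^j=w_t^j1_{\{t\le\sigma\}}$, prove (5).

Under KL support, (7) and Lemma V.2(b) give $U_k^i=o(k)$ w.p.1. Every measurable $F\subseteq\Theta$ satisfies

$$\pi_k^i(F)\le\exp\big(U_k^i-c\inf_FH_{m(k)}\big),\tag{8}$$

and (a) follows.

For (b), we have $Z_k^i\ge\nu(\{\theta^*\})$, so $\sup_kU_k^i<\infty$ w.p.1. Fix a pair $(j,x)$. On paths where it recurs and $m(k)\to\infty$, (8) gives $\pi_k^i(h^j(\cdot,x)>1/n)\to0$ for each $n$. For $F_n=\{0<h^j(\cdot,x)\le1/n\}$,

$$\sup_k\pi_k^i(F_n)\le\frac1{\beta\,\nu(\{\theta^*\})}\,\sup_k\int_{F_n}M_k\,d\mu.$$

The integral is a nonnegative supermartingale whose initial value tends to zero, because $F_n\downarrow\emptyset$. By Ville's maximal inequality its supremum tends to zero in probability as $n\to\infty$, and hence w.p.1 by monotonicity in $n$. Thus $\pi_k^i(h^j(\cdot,x)>0)\to0$ for every recurrent pair. These finitely many sets cover $\Theta\setminus\{\theta^*\}$. □

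*Remark 1.* For $N\ge2$, Theorem V.2 of [1] follows from part (b) and Lemma IV.2(A). Its proof uses finitely many deterministic Perron matrices with positive diagonals, and these are $\eta$-regular. Its linear independence condition rules out $p^j(\cdot|\theta,x)=p^j(\cdot|\theta^*,x)$ at all sampled pairs when $\theta\neq\theta^*$. We read "sampled" as "sampled infinitely often", as the passage to limit locations in [1] requires. With strictly positive likelihoods, finitely many informative readings cannot produce certainty.

Once the weights depend on the data, periodic connectivity cannot take the place of balance.

**Theorem V.4 (Necessity of Balance).** *Let $N\ge2$, and let $\mathcal P$ be a family of $\eta$-regular stochastic matrices whose graphs have a strongly connected union. The following are equivalent.*

*(i) Some probability vector $w$ satisfies $wP=w$ for all $P\in\mathcal P$.*

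*(ii) Every predictable, periodically connected choice $P_k\in\mathcal P$ gives $\pi_k^i(\{\theta^*\})\to1$ w.p.1 for all $i$, in every finite static model with $\nu(\{\theta^*\})>0$ and $\sum_jh^j(\theta)>0$ for $\theta\ne\theta^*$.*

*If (i) fails, there is such a choice, and a two-hypothesis Gaussian model that every sensor could identify alone, for which $\pi_k^i(\{\theta^*\})\to0$ exponentially fast w.p.1 for all $i$.*

*Proof.* Choose $n$ members of $\mathcal P$ with a strongly connected union, and let $Q$ be the product obtained by applying them in a fixed order. It is irreducible, so it has a unique stationary vector $v$, and $v$ is positive. If (i) holds, then $w=v$, and (ii) follows from Lemma IV.1(a) and Theorem V.3(b).

Suppose (i) fails. Choose $P'\in\mathcal P$ with $b=vP'-v\ne0$. Let every sensor observe $\mathcal N(0,1)$ under $\theta^*$ and $\mathcal N(\delta,1)$ under $\bar\theta$, and take uniform priors. Writing $z_k$ for the vector of measurements,

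$$\log\frac{\pi_k^i(\bar\theta)}{\pi_k^i(\theta^*)}=\delta u_k^i-\frac{k\delta^2}2,\qquad u_k=P_ku_{k-1}+z_k,\quad u_0=0.\tag{9}$$

Divide time into rounds with endpoints $0=s_0<s_1<\cdots$. If $bu_{s_l}>0$, the next round applies $P'$ and then the $n$ factors of $Q$. Otherwise it applies only those $n$ factors. This rule is predictable, does not involve $\delta$, and is periodically connected with period $2n+2$. Since $vQ=v$,

$$vu_{s_{l+1}}=vu_{s_l}+(bu_{s_l})^++\zeta_l,\tag{10}$$

where, given $\mathcal F_{s_l}$, the variable $\zeta_l$ has mean zero and variance at most $n+1$.

Let $\operatorname{osc}(u)=\max_iu^i-\min_iu^i$. By Lemma IV.1(a), any $B$ consecutive matrices contract $\operatorname{osc}$ by the factor $1-\eta^B$, on every path. Since $u_k=\sum_{t\le k}\Phi_{k,t}z_t$, we have w.p.1

$$\operatorname{osc}(u_k)=o(k),\qquad\limsup_k\frac1k\sum_{t\le k}\operatorname{osc}(u_t)\le C:=B\eta^{-B}\,\mathbb E\operatorname{osc}(z_1).\tag{11}$$

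The function $\varphi(a)=\mathbb E(bz_1-a)^+$ is positive, convex and decreasing. Because $b$ is a difference of probability vectors, $|bPu|\le\operatorname{osc}(u)$ for every stochastic $P$. The length of a round is known at its start, so $s_l-1$ is a stopping time for $l\ge1$, and

$$\mathbb E[(bu_{s_l})^+\mid\mathcal F_{s_l-1}]\ge\varphi\big(\operatorname{osc}(u_{s_l-1})\big).$$

The corresponding conditional variance is at most $\|b\|_2^2$. Sum (10) and apply the strong law for martingale differences with bounded variances. Jensen's inequality, (11) and $s_l\le(n+1)l$ then give

$$\liminf_l\,vu_{s_l}/l\ge\varphi\big((n+1)C\big)\quad\text{w.p.1}.$$

In one step, $\min_iu_k^i$ falls by at most $\|z_k\|_\infty=o(k)$. Together with (11), this shows that

$$\liminf_k\min_iu_k^i/k\ge\gamma:=\varphi\big((n+1)C\big)/(n+1)>0.$$

Choose $\delta=\gamma$. By (9), the log-odds in favor of $\bar\theta$ are at least $k\gamma^2/2-o(k)$ at every sensor. □

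*Remark 2.* Consider any rule that assigns to each directed graph a fixed matrix with positive weights on the diagonal and on the links. For the graph whose only link is $(i,j)$, the equation $wP=w$ forces $w^i=0$. No common stationary vector exists, so every such rule fails on some periodically connected closed-loop network. The rule (3) succeeds on all of them, under the prior and information conditions of Theorem V.3.

We next determine how much communication a general parameter space requires. For static sensors, *Hellinger consistency* means $\pi_k^i(h^j>\epsilon)\to0$ w.p.1 for all $i,j$ and $\epsilon>0$. *Weak consistency* is the same requirement with $h^j(\theta)$ replaced by $|\int g(z)(p^j(z|\theta)-p^j(z|\theta^*))dz|$, for each measurable $g$ with values in $[0,1]$. Put

$$S_k[i,j]=\sum_{t=1}^k\Phi_{k,t}[i,j],\qquad W_k[i,j]=\sum_{t=1}^k\psi\big(\Phi_{k,t}[i,j]\big).$$

**Theorem V.5 (Exact Conditions for Deterministic Networks).** *Let $N\ge1$, and let $(P_k)$ be any deterministic sequence of stochastic matrices.*

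*(a) Hellinger consistency holds in every static model with KL support if and only if $\liminf_kW_k[i,j]/k>0$ for all $i,j$.*

*(b) Weak consistency holds in every such model if and only if $\liminf_kS_k[i,j]/k>0$ for all $i,j$.*

*Proof. (Step 1: sufficiency.)* The pooled prior in (2) has integral at most one. Independence and Lemma V.1 therefore give

$$\mathbb E\int_{\{h^j>\epsilon\}}R_k^i\,d\mu\le e^{-\epsilon W_k[i,j]}.$$

By Markov's inequality and the Borel–Cantelli lemma, the integral is eventually at most $k^2e^{-\epsilon W_k[i,j]}$. Lemma V.2(b) completes case (a).

For (b), put $\bar g=g-\int g(z)p^j(z|\theta^*)dz$ and $F=\{\theta:\int\bar g(z)p^j(z|\theta)dz>\epsilon\}$. Write $a_t=\Phi_{k,t}[i,j]$ and $X_k=\sum_{t\le k}a_t\bar g(z_t^j)$. For $\theta\in F$, Jensen's inequality and Hoeffding's lemma give

$$\mathbb E\big(\ell_t^je^{-4\epsilon\bar g(z_t^j)}\big)^{a_t}\le\Big(\int e^{-4\epsilon\bar g(z)}p^j(z|\theta)dz\Big)^{a_t}\le e^{-2\epsilon^2a_t}.$$

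As before, eventually $\int_FR_k^i\,d\mu\le k^2\exp(4\epsilon X_k-2\epsilon^2S_k[i,j])$. Hoeffding's inequality gives $\mathbb P(|X_k|>k^{2/3})\le2e^{-2k^{1/3}}$, so $X_k=o(k)$ w.p.1. Apply Lemma V.2(b), and repeat the argument for $1-g$.

*(Step 2: necessity.)* Suppose the condition fails at $(i,j)$. Let $D_k=W_k[i,j]$ in case (a), and $D_k=S_k[i,j]$ in case (b). Choose $k_1<k_2<\cdots$ with

$$4^{-l}k_l\ge4D_{k_l}+16l.$$

Under $\theta^*$, let all measurements be uniform on $[0,1)$. For $0<\delta\le1/2$ and $\omega\in\{\pm1\}^J$, split $[0,1)$ into $J$ equal cells. Let $f_{\delta,\omega}$ equal $1+\delta\omega_q$ on the left half of cell $q$ and $1-\delta\omega_q$ on its right half. Write $f_\delta$ for the case $J=1$, $\omega=1$. For each of these densities,

$$h=2-\sqrt{1+\delta}-\sqrt{1-\delta}\ge\delta^2/4,\qquad D_{\rm KL}(1\|f_{\delta,\omega})=-\tfrac12\log(1-\delta^2)\le\delta^2.$$

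We define a common prior on a countable set, up to an irrelevant normalization. The point $\theta^*$ has mass zero. For $n\ge1$, the *near* point $\theta_n$ has mass $4^{-n}e^{-k_n}$ and gives every sensor the density $f_{2^{-n}}$. This ensures KL support.

Let $E_l=\sum_nR_{k_l}^i(\theta_n)$. Subadditivity of the square root and Lemma V.1, with exponents $\Phi_{k_l,t}[i,\cdot]/2$, give

$$\mathbb E\sqrt{E_l}\le\sum_n2^{-n}\exp\big(-k_n/2-4^{-n}k_l/8\big)\le\exp(-4^{-l}k_l/8)\le e^{-D_{k_l}/2-2l}.$$

The middle inequality uses $4^{-n}\ge4^{-l}$ for $n\le l$ and $k_n\ge k_l$ for $n>l$. By Markov's inequality and Borel–Cantelli,

$$E_l\le e^{-D_{k_l}-2l}\quad\text{for all large }l,\text{ w.p.1}.\tag{12}$$

We now add *far* points, under which every sensor other than $j$ has the uniform density.

In case (b), add one point of mass one that gives sensor $j$ the density $f_{1/2}$. It contributes at least $2^{-D_{k_l}}$ to $Z_{k_l}^i$. By (12), its posterior mass tends to one along $k_l$. Weak consistency fails for $g=1_{[0,1/2)}$.

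In case (a), for each $l$ let $J_l=2^lk_l^2$, and spread mass $2^{-l}$ uniformly over the points that give sensor $j$ a density $f_{1/2,\omega}$ with $\omega\in\{\pm1\}^{J_l}$. With probability at least $1-2^{-l}$, the first $k_l$ readings of sensor $j$ fall in distinct cells. Averaging over $\omega$, these points then contribute

$$2^{-l}\prod_{t\le k_l}\chi\big(\Phi_{k_l,t}[i,j]\big),\qquad\chi(a)=\tfrac12\big[(3/2)^a+(1/2)^a\big].$$

Since $\chi(0)=\chi(1)=1$ and $|(\log\chi)'|\le\log2$, we have $\chi(a)\ge e^{-\psi(a)}$. Thus w.p.1 the contribution is eventually at least $2^{-l}e^{-D_{k_l}}$. Comparison with (12) gives $\pi_{k_l}^i(h^j\ge1/16)\to1$ w.p.1. □

**Corollary V.6.** *Let $N\ge2$, and let the weights be deterministic, symmetric and $\eta$-regular. Then each of the two consistency properties in Theorem V.5 is equivalent to (4).*

*Proof.* Under (4) with integer $\lambda$, Lemma IV.1(b) gives, for large $k$,

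$$S_k[i,j]\ge W_k[i,j]\ge\eta^{N-1}\lfloor k/\lambda^{N-1}\rfloor.$$

If (4) fails, then for every integer $\lambda\ge2$ some window $(s,\lambda s]$ with $s\ge1$ has a disconnected union. One pair $(i,j)$ is separated in infinitely many of these windows. For each of them, $\Phi_{\lambda s,t}[i,j]=0$ when $t\ge s$. Hence $W_{\lambda s}[i,j]\le S_{\lambda s}[i,j]\le s$, and both conditions fail. □

*Remark 3.* Order $\log k$ connected rounds by time $k$ are therefore necessary, and they suffice when spaced geometrically. Sufficiency persists for predictable symmetric $\eta$-regular weights, by Lemma IV.2(B) and Theorem V.3(a).

*Remark 4.* For $N=1$, Theorem V.5(b) is Schwartz's theorem, while part (a) supplies a model whose Bayes posterior is Hellinger inconsistent. Add an uninformative second sensor and set all weights to $1/2$. The centralized posterior is unchanged, yet both WEP estimates are Hellinger consistent.

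## VI. Example

We apply the results analytically to the windless plume model of [1]. Let the source lie anywhere in a closed square $\Theta$, with uniform priors. Five sensors move among finitely many waypoints outside $\Theta$, using any predictable policy. Two sensors communicate whenever they are within range, and $P_k=I-L_k/5$, where $L_k$ is the graph Laplacian. These weights depend on the data and fall under Lemma IV.2(B).

A reading at $x$ is Poisson. Its mean is a smooth positive function of $\|\theta-x\|$ with strictly negative derivative. Compactness gives constants $c_1,c_2>0$ such that

$$K(\theta)\le c_1\|\theta-\theta^*\|^2,\qquad h^j(\theta,x)\ge c_2\big(\|\theta-x\|^2-\|\theta^*-x\|^2\big)^2.$$

The first bound implies $r(k)\le\log k+O(1)$.

Fix three noncollinear waypoints, and let $n(k)$ be the smallest of their visit counts up to time $m(k)$. Differences of squared distances to these waypoints are affine in $\theta$ and determine it. Hence $H_{m(k)}(\theta)\ge c_3n(k)\|\theta-\theta^*\|^2$ for some $c_3>0$. By (5) and Jensen's inequality,

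$$\mathbb E\Big[n(k)\int\|\theta-\theta^*\|^2\,\pi_k^i(d\theta)\Big]=O(\log k).$$

By Theorem V.3(a), all estimates converge on almost every path with $\liminf n(k)/k>0$. If $\Theta$ is instead a finite grid containing $\theta^*$, Theorem V.3(b) needs only $n(k)\to\infty$.

## VII. Conclusion and Future Work

Under causal balance and the prior and information conditions of Theorem V.3, WEP fusion is uniformly consistent on general parameter spaces, even when motion and trust depend on the data. For periodically connected switching within a family of $\eta$-regular matrices, a common stationary vector is necessary and sufficient. For deterministic networks of static sensors, linear growth of $S_k$ and of $W_k$ characterizes weak and Hellinger consistency, respectively, over all models with KL support.

We have not optimized the dependence of (5) on $\beta$, and we have not characterized all consistent weight rules with memory. These questions, together with misspecified models and infinite workspaces, remain open.
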